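# A SHORT PROOF OF THE WASSERSTEIN GUARANTEE FOR FLOW MATCHING ON PARAMETRIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow matching can be used to sample solutions of a parametric variational inequality (PVI). The main theorem of *Solving Parametric Variational Inequalities via Flow Matching* bounds the Wasserstein error of such a sampler in expectation, with high probability over the instance, and with high probability over the training sample. We derive all three bounds from one Grönwall estimate, which compares a learned trajectory with the straight segment from the noise to the label. Read forward in time, the estimate gives the expected bound with the original constant. Read backward, it gives a lower bound on the loss, from which the other two bounds follow with probability one. The proof uses no target flow, covering number, concentration inequality, or regularity in the instance parameter. The feasibility and stationarity theorems follow from the same coupling.

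## 1 INTRODUCTION

A PVI is a family of equilibrium problems indexed by a parameter $w$, each of which may have many solutions. Anonymous (2026), cited below as [PVI], trains a conditional flow to sample these solutions. Its main result, Theorem 4.1, controls the Wasserstein error of the sampler by the conditional flow matching (CFM) loss $\mathcal L$.

The original proof has three stages and uses seven auxiliary lemmas. The first stage compares the learned flow with the flow of the marginal velocity field, then passes to the CFM loss by a projection identity. The second proves that the loss is Lipschitz in $w$, bounds its supremum by a volume argument, and applies Bernstein's inequality. The third proves a generalization bound by truncation, covering, and concentration.

We replace these stages by one comparison. The CFM loss measures how far the segment from the noise $X_0$ to the label $X_1$ is from solving the learned ODE. Hence the learned trajectory through either endpoint misses the other by at most $\kappa^2\mathcal L$ in mean square, where $\kappa$ is the Grönwall constant. Started at $X_0$, this bounds the Wasserstein error. Started at $X_1$, it predicts the noise from a label that is independent of it, so $\kappa^2\mathcal L$ is at least the dimension $n$. Since the Wasserstein error is bounded, it is at most a fixed multiple of $\inf_\theta\mathcal L(\theta)$. This implies both high-probability statements.

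**Contributions.** (i) We prove all three parts of [PVI, Theorem 4.1] under fewer assumptions and with explicit constants. The whole proof is Appendix A.1. (ii) We deduce the feasibility and stationarity guarantees [PVI, Theorems 4.2 and 4.3]. (iii) We show that the right-hand side of the expected Wasserstein bound is never below $n$.

## 2 RELATED WORK

**Error bounds for flow matching.** The standard stability argument compares the learned ODE with the ODE of the marginal velocity (Albergo & Vanden-Eijnden, 2023, Proposition 3; Benton et al., 2024, Theorem 1). It underlies [PVI] and the sample-complexity analysis of Gaur et al. (2025). Huang et al. (2026) instead couple to characteristics of the continuity equation. They also apply Grönwall's inequality in both directions to show that integrably Lipschitz fields have bi-Lipschitz flows, so that boundedly supported targets need a separate argument at the terminal time. Closest to our forward estimate, Fukumizu et al. (2026, Appendix D.6) compare the learned ODE with the straight segments of an optimal coupling. Our Grönwall calculation is the standard one. We apply it to independently paired endpoints, whose segments are not the trajectories of a flow.

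**The irreducible part of the loss.** Liu et al. (2023) observe that the loss is symmetric under time reversal, and that segments can cross whereas ODE trajectories cannot. Our backward estimate is a quantitative use of these observations. Helbling et al. (2026, Proposition B.4) show that the irreducible loss grows linearly with dimension in a spiked Gaussian model. The irreducible loss also appears in [PVI, Lemma B.2], where it is bounded below only by zero. We have not found the bound $\kappa^2\mathcal L\ge n$, or this use of it, in earlier work.

## 3 PROBLEM SETUP

**Parametric variational inequalities.** Each $w\in\mathcal W\subseteq\mathbb R^p$ specifies an operator $F_w:\mathbb R^n\to\mathbb R^n$ and a feasible set $\mathcal X_w$. The gap function is $G_w(x)\triangleq\sup_{y\in\mathcal X_w}F_w(x)^\top(x-y)$, and the solution set is $\mathcal S(w)=\{x\in\mathcal X_w:G_w(x)=0\}$. Labels come from a law $p(\cdot\mid w)$ supported on $\mathcal S(w)$.

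**Loss and sampler.** Given $w$, draw $X_0\sim\mathcal N(0,I_n)$ and $X_1\sim p(\cdot\mid w)$ independently. For a velocity model $u^\theta$, $\theta\in\Theta$, define the segment and its residual by
$$Z_t\triangleq(1-t)X_0+tX_1,\qquad \xi_t\triangleq u^\theta_t(Z_t;w)-(X_1-X_0).$$
The CFM loss (Lipman et al., 2023) and its average over instances are
$$\mathcal L_{\rm CFM}(\theta;w)\triangleq\mathbb E\int_0^1\|\xi_t\|^2\,dt,\qquad \mathcal L(\theta)\triangleq\mathbb E_w\,\mathcal L_{\rm CFM}(\theta;w).$$
Put $\mathcal L_{\inf}\triangleq\inf_{\theta\in\Theta}\mathcal L(\theta)$. Let $\Phi=\Phi^\theta(\cdot\,;w)$ be the map $y_0\mapsto y_1$ defined by
$$\dot y_t=u_t^\theta(y_t;w),\qquad t\in[0,1].\tag{1}$$
The learned law $\hat p^\theta(\cdot\mid w)$ is the law of $\Phi(X_0)$. We abbreviate its error by
$$\mathsf W(\theta,w)\triangleq\mathbb W_2\big(p(\cdot\mid w),\hat p^\theta(\cdot\mid w)\big).$$

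**Training.** The data $\mathcal D$ are $N$ independent copies of $(t,w,X_0,X_1)$, where $t$ is uniform on $[0,1]$ and independent of the rest. The empirical loss $\widehat{\mathcal L}_{\mathcal D}$ is the sample mean of $\|\xi_t\|^2$. Training returns $\theta_{\mathcal D}\in\Theta$, with optimization error $\eta_{\mathcal D}\triangleq\widehat{\mathcal L}_{\mathcal D}(\theta_{\mathcal D})-\inf_\theta\widehat{\mathcal L}_{\mathcal D}(\theta)\ge0$. The total error is
$$\mathcal E_{N,\delta}\triangleq\mathcal L_{\inf}+\eta_{\mathcal D}+\mathrm{Gen}(N,\delta).$$
In [PVI], $\mathrm{Gen}(N,\delta)$ is a specific positive quantity of order $\widetilde O(\mathrm{polylog}(1/\delta)N^{-1/2})$. The results of Section 4 hold for every choice $\mathrm{Gen}\ge0$, including that one.

## 4 THEORETICAL ANALYSIS

We use only the following consequences of the hypotheses of [PVI]. Appendix A contains the proofs.

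- **H1 Bounded feasible sets.** There is $\bar R>0$ with $\|x\|\le\bar R$ for all $w$ and all $x\in\mathcal X_w$.
- **H2 Model class.** Every $u^\theta$ is continuous, bounded in norm by $U$, and $\kappa_t$-Lipschitz in the state at time $t$, with $\kappa\triangleq\exp\int_0^1\kappa_t\,dt<\infty$.
- **H3 Operator (for stationarity only).** Every $F_w$ is $L_F$-Lipschitz, and $\bar M\triangleq\sup_{w,\,\|x\|\le\bar R}\|F_w(x)\|<\infty$.

Under H2, equation (1) has a unique solution on $[0,1]$ with any prescribed value at either endpoint. Set
$$B\triangleq(\sqrt n+U+\bar R)^2,\qquad C\triangleq\kappa^2B/n.$$

### 4.1 Distributional Guarantee

**Theorem 4.1** ([PVI, Theorem 4.1], with explicit constants)**.** *Assume H1 and H2. Take $w$ independent of $\mathcal D$ and $\delta\in(0,1)$, and write $\mu\triangleq\mathcal L(\theta_{\mathcal D})$ and $\mathcal E\triangleq\mathcal E_{N,\delta/2}$.*

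*(a) **Expected bound.** $\mathbb E_w[\mathsf W^2(\theta_{\mathcal D},w)\mid\mathcal D]\le\kappa^2\mu$.*

*(b) **Data-conditional bound.** For any constant $C_W\ge B^{p/(p+1)}$,*
$$\mathsf W^2(\theta_{\mathcal D},w)\le C\min\{\mu\,\delta^{-1},\,U_{\mathcal D}(\delta)\},$$
*where*
$$U_{\mathcal D}(\delta)\triangleq\mu+\mu^{\frac1{p+1}}\log(2/\delta)+\mu\big(C_W\mu^{-\frac p{p+1}}-1\big)^{1/2}\log^{1/2}(2/\delta).$$

*(c) **Sample-based bound.** If $\mathcal E\le1$, then*
$$\mathsf W^2(\theta_{\mathcal D},w)\le2C\min\big\{\mathcal E\,\delta^{-1},\,\mathcal E^{\frac1{p+1}}\log(2/\delta)\big\}.$$

*Parts (b) and (c) hold for every $(\mathcal D,w)$, and in particular with probability at least $1-\delta$.*

**Comparison with the original statement.** Part (a) is identical. Parts (b) and (c) are stated in [PVI] with $O(\cdot)$, whose constant depends on the problem and the model class. The proof there gives a constant of order $\kappa^2C_W$, with
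$$C_W\ge(2U^2+4\bar R^2+4n)^{p/(p+1)}\ge B^{p/(p+1)}.$$
Thus the original $C_W$ is admissible in (b), and $C$ involves no parameter that the original constant does not. Moreover, $C\le\kappa^2C_W$ whenever $B\le n^{p+1}$.

The original *proof* also yields the smaller constant $O(\kappa^2)$ for the first entry of each minimum, and an oracle inequality for $\mathcal L(\theta_{\mathcal D})$. Neither belongs to the theorem. Appendix B recovers both for completeness.

Part (c) is printed in [PVI] with $\log(1/\delta)$ and proved under $\log(2/\delta)\ge1$. In that range $\log(2/\delta)\le4\log(1/\delta)$, so the two forms are equivalent.

### 4.2 Feasibility and VI-Stationarity Guarantees

**Corollary 4.2** ([PVI, Theorems 4.2 and 4.3])**.** *In the setting of Theorem 4.1, assume also H3. Put $\hat X\triangleq\Phi^{\theta_{\mathcal D}}(X_0;w)$ and $\rho_G^2\triangleq\mathbb E[(L_F(\|X_0\|+U+\bar R)+\bar M)^2]$.*

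*(a) $\mathbb E_{w,X_0}[d^2(\hat X,\mathcal X_w)\mid\mathcal D]\le\kappa^2\mu$ and $\mathbb E_{w,X_0}[|G_w(\hat X)|\mid\mathcal D]\le\rho_G\kappa\sqrt\mu$.*

*(b) If $\mathcal E\le1$, then for every $(\mathcal D,w)$ both $\mathbb E_{X_0}d(\hat X,\mathcal X_w)$ and $\mathbb E_{X_0}|G_w(\hat X)|$ are*
$$O\Big(\min\big\{\mathcal E^{1/2}\delta^{-1/2},\ \mathcal E^{\frac1{2(p+1)}}\log(2/\delta)\big\}\Big).$$

The original stationarity bounds are slightly weaker: they have $3\bar R$ in place of $\bar R$ in $\rho_G$, and $\delta^{-1}$ in place of $\delta^{-1/2}$.

## 5 CONCLUSION

The three theorems of [PVI] follow from comparing the learned ODE with its training segments in both time directions. The argument also exposes a limitation of these theorems. Since $\kappa^2\mathcal L(\theta)\ge n$ for every model class, the bounds of Theorem 4.1 cannot tend to zero, even with the original constants. A consistency result must use another error measure, such as the excess loss over the marginal velocity. The variant in [PVI, Remark A.1] is of that kind. It is a separate statement, which we do not reprove and to which our lower bound does not apply.

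## APPENDIX

## A PROOFS OF MAIN THEOREMS

### A.1 Proof of Theorem 4.1

*Proof.* Fix any $\theta$ and $w$. If $y$ solves (1), then $\Delta_t\triangleq y_t-Z_t$ satisfies
$$\|\dot\Delta_t\|=\|u_t^\theta(y_t;w)-u_t^\theta(Z_t;w)+\xi_t\|\le\kappa_t\|\Delta_t\|+\|\xi_t\|.$$
This inequality keeps its form under time reversal. So if $\Delta$ vanishes at either endpoint of $[0,1]$, Grönwall's inequality bounds its norm at the other endpoint by $\kappa\int_0^1\|\xi_t\|\,dt$. Take first the solution with $y_0=X_0$, then the one with $y_1=X_1$. Squaring, applying Cauchy–Schwarz in $t$, and taking expectations gives
$$\mathbb E\|\Phi(X_0)-X_1\|^2\le\kappa^2\mathcal L_{\rm CFM}(\theta;w),\tag{2}$$
$$\mathbb E\|\Phi^{-1}(X_1)-X_0\|^2\le\kappa^2\mathcal L_{\rm CFM}(\theta;w).\tag{3}$$

**(a).** The pair $(X_1,\Phi(X_0))$ couples $p(\cdot\mid w)$ and $\hat p^\theta(\cdot\mid w)$, so the left side of (2) is at least $\mathsf W^2(\theta,w)$. Set $\theta=\theta_{\mathcal D}$ and average over $w$.

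**(b) and (c).** Since $X_0$ is centered and independent of $X_1$, the left side of (3) equals $n+\mathbb E\|\Phi^{-1}(X_1)\|^2$. Averaging over $w$ and taking the infimum over $\theta$ yields
$$\kappa^2\mathcal L_{\inf}\ge n.\tag{4}$$
Because $\|u^\theta\|\le U$, both $\|\Phi(X_0)-X_1\|$ and $\|\xi_t\|$ are at most $S\triangleq\|X_0\|+U+\bar R$, and $\mathbb ES^2\le B$. Hence, for every $\theta$ and $w$,
$$\mathsf W^2(\theta,w)\le\mathbb E\|\Phi(X_0)-X_1\|^2\le B\le C\,\mathcal L_{\inf},\tag{5}$$
where the last step is (4).

In (b), we have $0<\mu\le B$, so the square root in $U_{\mathcal D}(\delta)$ is real. Both entries of the minimum are therefore at least $\mu\ge\mathcal L_{\inf}$. In (c), we have $\mathcal L_{\inf}\le\mathcal E\le1$ and $\log(2/\delta)>1/2$, so both entries are at least $\mathcal L_{\inf}/2$. Thus (5) proves both parts. □

### A.2 Proof of Corollary 4.2

*Proof.* Fix $(\mathcal D,w)$ and put $e\triangleq\mathbb E\|\hat X-X_1\|^2$. Since $X_1\in\mathcal X_w$, we have $\mathbb E\,d^2(\hat X,\mathcal X_w)\le e$.

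For every $y\in\mathcal X_w$,
$$F_w(\hat X)^\top(\hat X-y)-F_w(X_1)^\top(X_1-y)=\big(F_w(\hat X)-F_w(X_1)\big)^\top(\hat X-y)+F_w(X_1)^\top(\hat X-X_1).$$
As $\|\hat X-y\|\le S$, the right side is at most $(L_FS+\bar M)\|\hat X-X_1\|$ in absolute value. The two suprema over $y$ differ by no more than this, and $G_w(X_1)=0$. Cauchy–Schwarz then gives $\mathbb E|G_w(\hat X)|\le\rho_G\sqrt e$.

For (a), bound $e$ by (2) and average over $w$, using Jensen's inequality for the gap. For (b), (5) gives $\sqrt e\le\sqrt{C\mathcal E}$, and both entries of the minimum are at least $\sqrt{\mathcal E}/2$. □

## B SUPPLEMENTARY TECHNICAL LEMMAS

Appendix A does not use this appendix. Here we recover the by-products of the original proof mentioned in Section 4.1, using the remaining hypotheses of [PVI] in the following form.

- The labels satisfy $\mathbb W_1(p(\cdot\mid w),p(\cdot\mid w'))\le H'\|w-w'\|$. Each $u_t^\theta$ is $\rho_t$-Lipschitz in $w$, with $\int_0^1\rho_t\,dt<\infty$.
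- The set $\mathcal W$ is compact. There are $m,r_0>0$ such that every ball of radius $r\le r_0$ centered in $\mathcal W$ has probability at least $mr^p$.
- The model is a multilayer perceptron of fixed architecture with Lipschitz activation, and $\Theta\subseteq[-K,K]^q$.

### B.1 Uniform Control in the Parameter

The first lemma condenses the argument of [PVI, Lemmas B.8 and B.10].

**Lemma B.1.** *Let $\Lambda\triangleq2\,\mathbb E[S]\int_0^1(\rho_t+(1+t\kappa_t)H')\,dt$. For all $\theta$ and $w$,*
$$\mathcal L_{\rm CFM}(\theta;w)\le C_W\mathcal L(\theta)^{\frac1{p+1}},\qquad C_W\triangleq2\max\Big\{\frac{B^{p/(p+1)}}{mr_0^p},\Big(\frac{\Lambda^p}m\Big)^{\frac1{p+1}}\Big\}.$$

*Proof.* Couple the labels $X_1,X_1'$ at $w,w'$ optimally for $\mathbb W_1$, independently of $X_0$. The two residuals have norm at most $S$ and differ by at most $\rho_t\|w-w'\|+(1+t\kappa_t)\|X_1-X_1'\|$. Hence $\mathcal L_{\rm CFM}(\theta;\cdot)$ is $\Lambda$-Lipschitz. Averaging it over the ball of radius $r\le r_0$ about $w$ gives
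$$\mathcal L_{\rm CFM}(\theta;w)\le\Lambda r+\frac{\mathcal L(\theta)}{mr^p}.$$
Take $r=\min\{r_0,(\mathcal L(\theta)/(m\Lambda))^{1/(p+1)}\}$, read as $r_0$ if $\Lambda=0$. This is positive by (4). The first term is then at most the second, and $\mathcal L(\theta)\le B$ gives the claim. □

### B.2 Oracle Inequality Without Truncation

The second lemma is the usual net argument. The envelope $S^2$ makes truncation unnecessary. We use Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3, after centering) in this form: if $Y_1,\dots,Y_N$ are i.i.d. and $\mathbb Ee^{|Y_1|/b}\le2$, then with probability at least $1-2e^{-s}$ their average is within $cb(\sqrt{s/N}+s/N)$ of $\mathbb EY_1$. Here $c$ is an absolute constant.

**Lemma B.2.** *Let $s\triangleq q\log(1+2KN)+\log(4/\delta)$ and $\varepsilon\triangleq8cB(\sqrt{s/N}+s/N)$. There is a constant $A$, depending only on the model class, $\bar R$ and $\mathcal W$, such that $\mathcal L(\theta_{\mathcal D})\le\mathcal E_{N,\delta}$ with probability at least $1-\delta$, for*
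$$\mathrm{Gen}(N,\delta)=2\varepsilon+\frac{2A(2B+\varepsilon)}N=\widetilde O\big(\log(2/\delta)\,N^{-1/2}\big).$$

*Proof.* Write $\ell_\theta\triangleq\|\xi_t\|^2\le S^2$. Let $h_i,h_i'$ be the outputs of layer $i$ under $\theta,\theta'$, with common input $h_0=h_0'=(t,Z_t,w)$. Up to constants of the kind allowed in $A$,
$$\|h_i\|\lesssim1+\|h_{i-1}\|,\qquad\|h_i-h_i'\|\lesssim\|h_{i-1}-h_{i-1}'\|+(1+\|h_{i-1}\|)\|\theta-\theta'\|_\infty.$$
Since $1+\|h_0\|\lesssim S$, induction shows that the network outputs differ by at most a constant times $S\|\theta-\theta'\|_\infty$. Therefore $|\ell_\theta-\ell_{\theta'}|\le AS^2\|\theta-\theta'\|_\infty$ for a suitable $A$.

Divide $[-K,K]^q$ into at most $(1+2KN)^q$ cubes of side at most $1/N$, and pick a point of $\Theta$ from each cube that meets $\Theta$. Since $S^2/(8B)\le\frac14+\|X_0\|^2/(4n)$,
$$\mathbb Ee^{S^2/(8B)}\le e^{1/4}\big(1-\tfrac1{2n}\big)^{-n/2}\le e^{1/4}\sqrt2<2.$$
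Apply Bernstein's inequality to $S^2$ and to $\ell_\theta$ at each chosen point. With probability at least $1-\delta$, all these sample means are within $\varepsilon$ of their expectations. On that event, the Lipschitz bound gives
$$\sup_\theta|\widehat{\mathcal L}_{\mathcal D}(\theta)-\mathcal L(\theta)|\le\varepsilon+A(2B+\varepsilon)/N.$$
Finally, $\mathcal L(\theta_{\mathcal D})$ exceeds $\mathcal L_{\inf}+\eta_{\mathcal D}$ by at most twice this supremum. □

**Separate constants for the two branches.** Apply Markov's inequality to Theorem 4.1(a), and combine (2) with Lemma B.1. Conditionally on $\mathcal D$, with probability at least $1-\delta$,
$$\mathsf W^2(\theta_{\mathcal D},w)\le\kappa^2\min\big\{\mu/\delta,\ C_W\mu^{1/(p+1)}\big\}.$$
Using this bound and Lemma B.2, each at level $\delta/2$, gives
$$\mathsf W^2(\theta_{\mathcal D},w)\le\kappa^2\min\big\{2\mathcal E_{N,\delta/2}/\delta,\ C_W\mathcal E_{N,\delta/2}^{1/(p+1)}\big\}$$
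with probability at least $1-\delta$ over $(\mathcal D,w)$.
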